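\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ci}{\mathsf{ci}}
\newcommand{\Su}{\mathsf{S}}
\newcommand{\z}{\mathsf{z}}

\begin{document}

\title{Guarded Logic Programs Need Not Be\\ Universally Observable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A logic program is universally observable if resolution by term matching terminates on every query. The main theorem of Komendantskaya, Johann and Schmidt's \emph{A Productivity Checker for Logic Programming} asserts that their guardedness condition $GC3$ implies this property.

We show that the theorem is false, so that it has no proof at full strength. A two-clause program passes the check after finitely many steps and has a looping query. A four-clause program has a non-terminating query although the complete derivation trees of its clause heads are guarded. Moreover, no sound algorithm accepts every program that is both guarded and universally observable.

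We give short proofs of two replacements. The original implication holds when clause heads do not overlap and each recursive component of the call graph is a single cycle. Neither assumption can be omitted. For arbitrary programs, it holds with $GC3$ replaced by a decidable condition based on classical cut points.
\end{abstract}

\section{Introduction}\label{sec:intro}

An infinite computation in logic programming (LP) can be useful if it builds an infinite answer piece by piece~\cite{Lloyd}. Structural resolution~\cite{JKK} studies such computations by separating matching steps, which consume constructors, from unification steps, which supply them. For this to work, every phase of matching must end. Programs with this property are called \emph{universally observable}.

\begin{example}[A universally observable program]\label{ex:from}
Consider the clause

\smallskip\noindent
0. $\mathit{from}(X,\mathit{scons}(X,Y)) \gets \mathit{from}(s(X),Y)$

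\smallskip\noindent
Each matching step replaces the second argument by a proper subterm, so matching terminates on every query.
\end{example}

Komendantskaya, Johann and Schmidt~\cite{KJS} proposed a check, $GC3$, to automate such arguments. It explores derivations from the clause heads, tests that some subterm contracts whenever a clause and a predicate recur, and stops exploring a derivation when a certain invariant repeats. Their Theorem~1 states that, for every logic program $P$,
\[
GC3(P) \ \Longrightarrow\ P \text{ is universally observable.} \tag{$*$}
\]
Our aim was to simplify the proof of $(*)$. This cannot be done, because $(*)$ is false.

\begin{example}[A guarded program that loops]\label{ex:q1}
Let $Q_1$ be the program

\smallskip\noindent
0. $p(s(X),Y,Z) \gets p(X,s(Y),Z)$\\
1. $p(0,s^6(0),Z) \gets p(Z,0,Z)$

\smallskip\noindent
Six matching steps with Clause~0 and one with Clause~1 take $p(s^6(0),0,s^6(0))$ back to itself. However, the check stops each derivation by the fourth use of Clause~0, and it accepts $Q_1$.
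\end{example}

We prove the following.
\begin{enumerate}
\item \emph{Unsoundness.} The implication $(*)$ fails, as do both lemmas from which it is derived in~\cite{KJS}. Changing the stopping rule cannot restore it (Theorem~\ref{th:false}). Every sound algorithm misses some program that is both guarded and universally observable (Proposition~\ref{prop:re}).
\item \emph{A sound check for arbitrary programs.} A different, decidable condition $UG$ implies universal observability (Theorem~\ref{th:ug}). The proof is one descent on subterms, following Floyd's method~\cite{Floyd}.
\item \emph{The original check on a restricted class.} The implication $(*)$ holds as stated if clause heads do not overlap and each recursive component of the call graph is a single cycle (Corollary~\ref{cor:flat}).
\end{enumerate}
These results concern the definitions in~\cite{KJS}. We have not tested the accompanying software, and our proofs use no result of that paper.

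Section~\ref{sec:terms} recalls contractions and constructs infinitely many terms that all contract to one another. Section~\ref{sec:rew} uses them to build an infinite guarded rewriting tree. Section~\ref{sec:der} defines $GC3$ and refutes $(*)$, and Section~\ref{sec:sound} gives the positive results. Sections~\ref{sec:related} and~\ref{sec:concl} discuss earlier work and conclude. The lemmas and propositions are proved in Appendix~A.

\section{Contractions on Terms and Numerals}\label{sec:terms}

Terms and atoms are finite. A program $P$ is a finite list of Horn clauses $P(0),P(1),\ldots$, which are renamed apart whenever they are used. It is \emph{non-overlapping} if no two of its clauses have heads with a common instance. A variable of a clause is \emph{existential} if it occurs only in the body. Positions in a term are words over $\mathbb N$, with arguments numbered from $0$. We write $t(w)$ for the symbol and $t|_w$ for the subterm at position $w$, and abbreviate ``most general unifier'' to mgu.

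\begin{definition}[Recursive contraction]
Following \cite[Def.~2]{KJS}, $u$ is a \emph{recursive contraction} of $t$ at a common position $w$ if
\begin{itemize}
\item $t$ and $u$ carry the same symbols at all proper prefixes of $w$,
\item $w$ is a leaf of $u$ but not of $t$, and
\item the variable or constant $u(w)$ occurs in $t|_w$.
\end{itemize}
We then write $t\triangleright u$ and call $t|_w$ the \emph{reducing subterm}.
\end{definition}

We use $\triangleright$ only for recursive contractions. In this situation $u|_w$ is a proper subterm of $t|_w$. Note also that two atoms with the same predicate are related by $\triangleright$ as soon as one pair of corresponding arguments is.

The position $w$ may vary from one pair of terms to another. To exploit this, take a constant $a$ and a binary symbol $f$, and abbreviate
\[
\z = f(f(a,a),a), \qquad \Su\, t = f(a,t).
\]
A \emph{counter} is a term $\Su^n U$, where $n\geq 0$ and $U$ is $\z$ or a variable. The counter $\Su^n\z$ is the \emph{numeral} with \emph{value} $n$. A \emph{counter atom} is an atom whose arguments are all counters.

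\begin{lemma}[Properties of counters]\label{lem:count}
\begin{enumerate}
\item An mgu or matcher of two counter atoms sends their variables to counters.
\item If $n>m$ and $U$ is $\z$ or a variable, then $\Su^nU\triangleright \Su^mU$.
\item If $n<m$, then $\Su^n\z\triangleright \Su^m\z$.
\end{enumerate}
\end{lemma}

Thus increasing a numeral counts as a contraction, just as decreasing it does.

\section{Rewriting Trees: Guarded Loops on an Infinite Branch}\label{sec:rew}

We next recall Definitions~3--5 of~\cite{KJS}.

\begin{definition}[Rewriting tree, universal observability]
The \emph{rewriting tree} for $P$ and an atom $A$ has root $A$, and its levels alternate between atoms and clauses. An atom $A'$ has one child for each clause $H\gets B_1,\ldots,B_k$ such that $A'=\theta(H)$ for a matcher $\theta$. The children of that clause are $\theta(B_1),\ldots,\theta(B_k)$, with fresh existential variables. The program is \emph{universally observable} if this tree is finite for every $A$.
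\end{definition}

\begin{definition}[Loop, guarded tree]
A \emph{loop} consists of atoms $A$ and $B$, with $A$ strictly above $B$ on a branch, that have the same predicate and whose parents are labelled by the same clause $P(k)$. It is \emph{guarded by} $(P(k),t)$ if $A\triangleright B$ with reducing subterm $t$. A tree is \emph{guarded} if each of its loops is guarded.
\end{definition}

A \emph{call} $e$ is a clause with one of its body atoms selected. We write $H_e$ for the head and $B_e$ for the selected atom. A \emph{run} along calls $e_0,e_1,\ldots$ is a finite or infinite sequence of atoms $A_0,A_1,\ldots$ in which each pair $(A_i,A_{i+1})$ is an instance of $(H_{e_i},B_{e_i})$. The atoms on a branch of a rewriting tree form a run, and every instance of a run is a run.

\begin{example}[Counting upwards for ever]\label{ex:q2}
Let $Q_2$ be the program

\smallskip\noindent
0. $p(\Su X,Y)\gets p(X,\Su Y)$\\
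1. $p(\z,Y)\gets q(\Su Y,\z)$\\
2. $q(\Su X,Y)\gets q(X,\Su Y)$\\
3. $q(\z,Y)\gets p(\Su Y,\z)$

\smallskip\noindent
Every $p$- or $q$-atom whose arguments are numerals rewrites to another such atom. Hence the rewriting tree for $p(\z,\z)$ is infinite.
\end{example}

\begin{proposition}[Runs of counter atoms contract]\label{prop:q2}
In a run of $Q_2$ consisting of counter atoms, $A\triangleright B$ whenever $A$ precedes $B$ and has the same predicate.
\end{proposition}

The reason is that between $A$ and $B$ either the first argument only decreases, or both arguments are numerals and their sum increases. In particular, the infinite tree of Example~\ref{ex:q2} is guarded. This refutes the assertion, made after Proposition~1 of~\cite{KJS}, that guarded rewriting trees are finite.

\section{Derivation Trees: Failure of the Guardedness Check}\label{sec:der}

The check examines trees obtained from clause heads by repeated unification. The following restates Definitions~6, 7 and 9--11 of~\cite{KJS}.

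\begin{definition}[Transition, derivation tree]
Suppose that a leaf atom $B$ of a tree $T$ unifies with the head of $P(k)$, with mgu $\sigma$. The corresponding \emph{transition} $T\to T'$ applies $\sigma$ to all atoms of $T$ and then extends the tree as far as possible by matching. The \emph{derivation tree} for $A$ has the rewriting tree for $A$ as its root, and the children of a node are the results of its transitions. It is \emph{guarded} if all its nodes are guarded.
\end{definition}

\begin{definition}[Coinductive invariant]\label{def:ci}
For a transition as above, $\ci(T')$ is the set of triples $(P(k),t,v)$, where $t$ is the subterm at position $v$ of the head of $P(k)$, such that
\begin{enumerate}
\item[(i)] for some variable $V$ of $B$, the term $\sigma(V)$ is an instance of $t$ and is neither a variable nor a constant, and
\item[(ii)] some loop on the branch of $T$ ending at $B$ is guarded by $(P(k),t')$, where $t'$ is an instance of $t$.
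\end{enumerate}
The root of a derivation tree has empty invariant.
\end{definition}

\begin{definition}[Observation subtree, $GC3$]\label{def:gc3}
Explore a derivation tree from its root, stopping at any node that is unguarded, or whose invariant is non-empty and equal to that of a proper ancestor. The explored part is the \emph{observation subtree}. It is \emph{guarded} if no unguarded node is met. The program $P$ is \emph{guarded}, written $GC3(P)$, if the observation subtree for each clause head is guarded.
\end{definition}

The proof of $(*)$ in~\cite{KJS} has two steps. Lemma~2 there passes from guarded observation subtrees to guarded derivation trees, and Lemma~1 there passes from these to universal observability. The program $Q_1$ defeats the first step and $Q_2$ the second.

\begin{proposition}[The check accepts $Q_1$]\label{prop:q1}
The observation subtrees for the two clause heads of $Q_1$ are finite. Their nodes, and all children of those nodes in the derivation trees, are finite guarded trees.
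\end{proposition}

\begin{theorem}[$GC3$ is unsound]\label{th:false}
The programs $Q_1$ and $Q_2$ satisfy $GC3$ and are not universally observable. For $Q_1$, the check inspects finitely many finite trees. For $Q_2$, the entire derivation tree of each clause head is guarded.
\end{theorem}

\noindent{\sc Proof:}
Examples~\ref{ex:q1} and~\ref{ex:q2} give infinite rewriting trees, and Proposition~\ref{prop:q1} gives the remaining claims about $Q_1$. All atoms in the clauses of $Q_2$ are counter atoms. By Lemma~\ref{lem:count}(1), so are all atoms obtained from its heads by matching and transitions. Every branch of every resulting tree is therefore a run of counter atoms, and its loops are guarded by Proposition~\ref{prop:q2}. \qed

\smallskip
Both programs are non-overlapping, and have linear heads, one body atom per clause and no existential variables. Observational productivity includes universal observability by definition, so $Q_1$ also refutes the productivity corollary drawn from $(*)$ in~\cite{KJS}.

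\begin{remark}
Some details in~\cite{KJS} allow more than one reading. Example~10 there omits triples in which $t$ is a variable, and detects the invariant one transition earlier than Definition~9 does. With these conventions the exploration of $Q_1$ stops no later, and $Q_1$ is still accepted. Definition~10 might be read as also testing the children of a stopping node, which Proposition~\ref{prop:q1} covers. It might even be read as testing the whole derivation tree. The program $Q_2$ is a counterexample under all these readings, since its guardedness depends on neither the invariant nor the stopping rule.
\end{remark}

One might hope to add a test that removes exactly the wrongly accepted programs. Inserting a two-counter machine into $Q_2$ shows that this is impossible.

\begin{proposition}[Every sound check loses guarded programs]\label{prop:re}
No recursively enumerable set of universally observable programs contains all universally observable programs that satisfy $GC3$.
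\end{proposition}

In particular, universal observability is not semi-decidable in the usual sense of computability theory. In~\cite{KJS} that phrase refers to having a sound but incomplete check, and we now give such a check.

\section{Call Graphs: A Sound Observability Check}\label{sec:sound}

A contraction at $w$ makes the subterm at $w$ smaller, and this decrease survives every substitution. To obtain termination, it is enough that each decrease starts at the position where the previous one ended.

The \emph{call graph} of $P$ has the calls as vertices, with an edge $e\to e'$ if $B_e$ and $H_{e'}$ have a common instance. By a \emph{component} we mean a strongly connected component. Given a path $e_0\ldots e_n$, take variable-disjoint copies of its calls and consider the equations
\[
B_{e_i}=H_{e_{i+1}} \qquad (0\leq i<n).
\]
Runs along the path are given by unifiers of these equations. So, if there is a run, an mgu gives a \emph{most general run} $A_0,\ldots,A_{n+1}$, of which all other runs along the path are instances.

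\begin{definition}[Uniformly guarded program]\label{def:ug}
A \emph{cut} is a set $C$ of calls that meets every cycle of the call graph. A \emph{segment} for $C$ is a path $e_0\ldots e_n$ within one component, with $n\geq1$, whose ends are in $C$ and whose inner vertices are not.

The program is \emph{uniformly guarded}, written $UG(P)$, if there are a cut $C$ and positions $(w_e)_{e\in C}$ such that, for each segment that has a run, its most general run satisfies
\[
A_{n+1}|_{w_{e_n}} \text{ is a proper subterm of } A_1|_{w_{e_0}}, \tag{$\dagger$}
\]
with both subterms defined.
\end{definition}

\begin{example}[Uniform guards]
For Example~\ref{ex:from}, let $C$ consist of the only call $e$, and let $w_e$ select the second argument. The only segment is $ee$, and $(\dagger)$ holds for it. The same reasoning, with $C$ the set of all recursive calls, applies whenever there is no mutual recursion and each recursive predicate has a fixed argument that all its recursive calls replace by a proper subterm. This covers the programs $P_1$, $P_1'$, $P_2$, $P_5$ and $P_6$ of~\cite{KJS}, and the listed clauses of its sieve program $P_9$.
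\end{example}

\begin{lemma}[$UG$ is decidable]\label{lem:dec}
It is decidable whether a given program is uniformly guarded.
\end{lemma}

\begin{theorem}[$UG$ is sound]\label{th:ug}
For every logic program $P$, if $UG(P)$ holds then $P$ is universally observable.
\end{theorem}

\noindent{\sc Proof:}
Rewriting trees are finitely branching, so an infinite one has an infinite branch. This is a run $A_0,A_1,\ldots$ along an infinite path $e_0e_1\ldots$ in the finite call graph. The path eventually stays in one component, where it visits $C$ infinitely often, say at times $i_1<i_2<\cdots$. Consecutive visits delimit a segment, and the corresponding part of the run is an instance of that segment's most general run. Since $(\dagger)$ is preserved by substitution, each of the finite terms
\[
A_{i_k+1}|_{w_{e_{i_k}}} \qquad (k=1,2,\ldots)
\]
properly contains the next. This is impossible. \qed

\smallskip
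By Proposition~\ref{prop:re} and Lemma~\ref{lem:dec}, the converse fails even for programs satisfying $GC3$. There is, however, a class on which $GC3$ itself supplies the positions $w_e$. Call $P$ \emph{flat} if each component of its call graph that contains an edge is a single simple cycle, with no further edges. For a flat non-overlapping program, the check cannot stop before it has gone once round each cycle that can be traversed, and the guard found there serves for all later rounds.

\begin{lemma}[Guards on a single cycle are uniform]\label{lem:flat}
If $P$ is flat and non-overlapping, then $GC3(P)$ implies $UG(P)$.
\end{lemma}

Combining this with Theorem~\ref{th:ug} recovers $(*)$ for these programs.

\begin{corollary}[A class on which $GC3$ is sound]\label{cor:flat}
Every flat, non-overlapping program that satisfies $GC3$ is universally observable.
\end{corollary}

Existential variables, mutual recursion and bodies with several atoms are allowed here. Flatness cannot be omitted, as $Q_1$ shows. Nor can the other assumption.

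\begin{example}[Overlapping heads]\label{ex:q3}
The following program $Q_3$ has only one call, and so is flat:

\smallskip\noindent
0. $p(s(X),Y)\gets p(Y,Y)$\\
1. $p(X,Y)\gets$

\smallskip\noindent
Every $p$-atom has Clause~1 as a child, so no atom is a leaf and there are no transitions. The rewriting trees for the two heads are finite and have no loops. Thus $GC3(Q_3)$ holds, although $p(s(X),s(X))$ rewrites to itself.
\end{example}

\section{Related Work: Guardedness and Termination in LP and Rewriting}\label{sec:related}

The closest work is~\cite{KJS}, to which all the notions making up $GC3$ are due. It develops earlier guardedness checks for coalgebraic LP~\cite{KPS}. We know of no earlier report that $(*)$ fails. Results that take universal observability as a hypothesis are not contradicted by our examples, but $GC3$ cannot in general establish that hypothesis.

The calculus of Johann, Komendantskaya and Komendantskiy~\cite{JKK} keeps a placeholder for every clause that an atom fails to match, and so permits the transition that is missing in Example~\ref{ex:q3}. Permitting such transitions changes nothing for $Q_1$ or $Q_2$. In a non-overlapping program, an instance of one head cannot unify with another.

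The method behind Theorem~\ref{th:ug} is classical. Cut points with decreasing measures are due to Floyd~\cite{Floyd}. Our call graph is a dependency graph in the style of Arts and Giesl~\cite{AG}, most general runs correspond to binary unfoldings as used by Codish and Taboch~\cite{CT}, and $(\dagger)$ is a variant of the subterm criterion of Hirokawa and Middeldorp~\cite{HM}. Our addition on the positive side is the connection with $GC3$ in Lemma~\ref{lem:flat}.

Other termination methods also let the decreasing measure depend on the loop. Those of Dershowitz et al.~\cite{DLSS} and of Podelski and Rybalchenko~\cite{PR} apply Ramsey's theorem to a \emph{finite} family of well-founded relations. Contractions give one such relation for each of infinitely many positions, which is what $Q_2$ exploits. Size-change analysis~\cite{LJB} also stops when no new summary of a path appears. There, the summary of a path determines the summaries of its extensions. The program $Q_1$ shows that a repeated coinductive invariant gives no comparable control over later loops.

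Termination of general rewrite systems is known to be $\Pi^0_2$-complete~\cite{EGZ}, and simulating a machine with a step budget is a standard technique. The additional point in Proposition~\ref{prop:re} is that the simulating programs are all guarded.

\section{Conclusions}\label{sec:concl}

The condition $GC3$ does not imply universal observability. Its stopping rule can hide an unguarded loop, and contractions at varying positions can continue for ever. We have proved the implication for flat non-overlapping programs, and for all programs once $GC3$ is replaced by the decidable condition $UG$. Both results rest on the same descent on subterms. We have not attempted to repair the other half of the productivity checker of~\cite{KJS}, its test for existential liveness.

\begin{thebibliography}{99}

\bibitem{AG}
T.~Arts and J.~Giesl. Termination of term rewriting using dependency pairs. \emph{Theoretical Computer Science}, 236:133--178, 2000.

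\bibitem{CT}
M.~Codish and C.~Taboch. A semantic basis for the termination analysis of logic programs. \emph{Journal of Logic Programming}, 41(1):103--123, 1999.

\bibitem{DLSS}
N.~Dershowitz, N.~Lindenstrauss, Y.~Sagiv and A.~Serebrenik. A general framework for automatic termination analysis of logic programs. \emph{Applicable Algebra in Engineering, Communication and Computing}, 12:117--156, 2001.

\bibitem{EGZ}
J.~Endrullis, H.~Geuvers and H.~Zantema. Degrees of undecidability in term rewriting. In \emph{CSL}, pages 255--270, 2009.

\bibitem{Floyd}
R.W.~Floyd. Assigning meanings to programs. In \emph{Mathematical Aspects of Computer Science}, pages 19--32. AMS, 1967.

\bibitem{HM}
N.~Hirokawa and A.~Middeldorp. Dependency pairs revisited. In \emph{RTA}, pages 249--268, 2004.

\bibitem{JKK}
P.~Johann, E.~Komendantskaya and V.~Komendantskiy. Structural resolution for logic programming. In \emph{Technical Communications of ICLP}, 2015. arXiv:1507.06010.

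\bibitem{KJS}
E.~Komendantskaya, P.~Johann and M.~Schmidt. A productivity checker for logic programming. arXiv:1608.04415, 2016.

\bibitem{KPS}
E.~Komendantskaya, J.~Power and M.~Schmidt. Coalgebraic logic programming: from semantics to implementation. \emph{Journal of Logic and Computation}, 26(2):745--783, 2016.

\bibitem{LJB}
C.S.~Lee, N.D.~Jones and A.M.~Ben-Amram. The size-change principle for program termination. In \emph{POPL}, pages 81--92, 2001.

\bibitem{Lloyd}
J.W.~Lloyd. \emph{Foundations of Logic Programming}. Springer, 2nd edition, 1987.

\bibitem{Minsky}
M.L.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{PR}
A.~Podelski and A.~Rybalchenko. Transition invariants. In \emph{LICS}, pages 32--41, 2004.

\end{thebibliography}

\section*{Appendix A. Proofs}

\subsection*{Proof of Lemma~\ref{lem:count}: Properties of counters}

(1) The terms $\z$ and $\Su t$ never unify, since their first arguments are $f(a,a)$ and $a$. After cancelling outer occurrences of $\Su$, an equation between counters is therefore trivial, or unsolvable, or binds a variable to a counter. Substituting a counter for a variable in a counter gives a counter. Hence unification and matching produce only bindings to counters.

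(2) Every inner node of a counter is labelled $f$, so the condition on prefixes of the position is automatic. If $U$ is a variable, use position $1^m$, where the two subterms are $\Su^{n-m}U$ and $U$. If $U=\z$, use position $1^{m+1}$, where they are $\Su^{n-m-1}\z$ and $a$.

(3) At position $1^n0$, the two subterms are $f(a,a)$ and $a$. \qed

\subsection*{Proof of Proposition~\ref{prop:q2}: Runs of counter atoms contract}

Call a step with Clause~1 or~3 a \emph{switch}. If there is no switch between $A$ and $B$, their first arguments are $\Su^nU$ and $\Su^mU$ with $n>m$, and Lemma~\ref{lem:count}(2) applies.

Otherwise there are at least two switches, since $A$ and $B$ have the same predicate. By symmetry, let $A=p(x,y)$. The first switch forces $x=\Su^n\z$ for some $n$, and yields $q(\Su^{n+1}y,\z)$. The second forces $\Su^{n+1}y$, and hence $y$, to be a numeral. So all arguments from $A$ onwards are numerals. The sum of the two values is preserved by Clauses~0 and~2 and increased by each switch. Some argument of $B$ therefore has a larger value than the corresponding argument of $A$, and Lemma~\ref{lem:count}(3) applies. \qed

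\subsection*{Proof of Proposition~\ref{prop:q1}: The check accepts $Q_1$}

Each node of either derivation tree is a tree with a single branch. Describe it by the word of clause numbers on that branch, and let its \emph{weight} be the number of uses of Clause~0.

\emph{The trees of weight at most $5$.} Up to renaming, each has one of two forms.
\begin{enumerate}
\item[(a)] The word is $0^j$ with $1\leq j\leq5$, and the atoms are
\[
p(s^{j-i}(X),\,s^i(Y),\,Z) \qquad (i=0,\ldots,j).
\]
\item[(b)] The word is $0^j10^m$ with $j,m\geq0$ and $j+m\leq5$, and the atoms form two consecutive blocks
\begin{align*}
&p(s^{j-i}(0),\,s^{6-j+i}(0),\,s^m(Z)) && (i=0,\ldots,j),\\
&p(s^{m-l}(Z),\,s^l(0),\,s^m(Z)) && (l=0,\ldots,m).
\end{align*}
\end{enumerate}
This follows by induction on the number of transitions. The two roots are (a) with $j=1$ and (b) with $j=m=0$. In both forms the last atom has a variable as its first argument, so it matches neither head and is a leaf. The leaf of (a) has two transitions. Clause~0 substitutes $s(X')$ for $X$ and increases $j$ by one. Clause~1 substitutes $0$ for $X$ and $s^{6-j}(0)$ for $Y$, and gives (b) with $m=0$. The leaf of (b) does not unify with the head of Clause~1, because $m\neq6$. Its only transition substitutes $s(Z')$ for $Z$ and increases $m$ by one.

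\emph{These trees are guarded.} Clause~1 occurs at most once, so every loop belongs to Clause~0. For a loop within (a), or within one block of (b), the first arguments are $s^r(U)$ and $s^{r'}(U)$, where $r>r'$ and $U$ is a variable or $0$. For a loop across the two blocks of (b), the second arguments have this form, because $6-j+i>m\geq l$. In each case there is a recursive contraction with reducing subterm $s^{r-r'}(U)$.

\emph{The exploration stops by weight $4$.} Consider a transition with Clause~0 from a tree of weight $2$ or $3$. Up to renaming, it replaces one variable of the leaf by $s(V)$, with $V$ a variable, and leaves the others unchanged. Condition~(i) of Definition~\ref{def:ci} therefore selects exactly the subterms $s(X)$, $X$, $Y$ and $Z$ of the head of Clause~0. The tree already contains a loop. We have just shown that this loop is guarded by Clause~0 and a term of the form $s(\cdots)$, which is an instance of all four subterms. So all these transitions give the same non-empty invariant.

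On any branch of either derivation tree, the nodes created by the third and fourth uses of Clause~0 thus have equal non-empty invariants. Consequently, every explored node has weight at most $4$, and its children have weight at most $5$. There are finitely many such nodes, and all are finite guarded trees. \qed

\smallskip
Continuing past the stopping point to the word $10^61$ binds $Z$ to $s^6(0)$ and produces the cycle of Example~\ref{ex:q1}. That tree has a loop between equal atoms. So the full derivation tree is unguarded, contrary to Lemma~2 of~\cite{KJS}.

\subsection*{Proof of Proposition~\ref{prop:re}: Every sound check loses guarded programs}

A two-counter machine $M$ has finitely many states, including an initial state $0$ and a halting state $h$. Each state other than $h$ has one instruction. It either increments a counter and jumps, or branches on whether a counter is zero, decrementing it if it is not. The set of machines that do not halt when started with both counters zero is not recursively enumerable~\cite{Minsky}.

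Let $Q_M$ consist of Clauses~0--2 of $Q_2$, the two clauses
\[
q(\z,Y)\gets r_0(\Su Y,\z,\z,\Su Y), \qquad r_h(N,C,D,Y)\gets p(Y,\z),
\]
and clauses for the instructions of $M$. If state $i$ increments the first counter and jumps to $j$, add
\[
r_i(\Su N,C,D,Y)\gets r_j(N,\Su C,D,Y).
\]
If it tests the first counter, jumping to $j$ on zero and to $k$ otherwise, add
\begin{align*}
r_i(\Su N,\z,D,Y)&\gets r_j(N,\z,D,Y),\\
r_i(\Su N,\Su C,D,Y)&\gets r_k(N,C,D,Y).
\end{align*}
Treat the second counter in the same way, using the third argument. A run passes cyclically through $p$-, $q$- and $r$-\emph{phases}. Every step within a phase removes one $\Su$ from the first argument.

\emph{$Q_M$ satisfies $GC3$.} By Lemma~\ref{lem:count}(1), only counter atoms occur in the derivation trees of its heads. Consider a loop from $A$ to $B$. If it stays in one phase, Lemma~\ref{lem:count}(2) guards it. Otherwise it passes through all three changes of phase.

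Call the two arguments of a $p$- or $q$-atom, and the last argument of an $r_i$-atom, its \emph{data}. The data of $A$ are numerals, as we check in each case.
\begin{itemize}
\item If $A=p(x,y)$, leaving the $p$-phase forces $x$ to be a numeral, and leaving the $q$-phase does the same for $y$.
\item If $A=r_i(\ldots,y)$, then $y$ becomes the first argument of the next $p$-phase. Leaving that phase forces it to be a numeral.
\item If $A=q(x,y)$, leaving the $q$-phase forces $x=\Su^n\z$ and makes $\Su^{n+1}y$ the last argument of $r_0$. As in the previous case, this is a numeral, and hence so is $y$.
\end{itemize}
From $A$ onwards the data remain numerals. The sum of their values never decreases, and it increases on leaving the $p$-phase. Some data argument is therefore larger in $B$ than in $A$, and Lemma~\ref{lem:count}(3) guards the loop.

\emph{$Q_M$ is universally observable exactly when $M$ does not halt.} If $M$ halts in $n$ steps, then $p(\Su^k\z,\z)$ rewrites in finitely many steps to $p(\Su^{k+2}\z,\z)$ for every $k\geq n$. This gives an infinite branch. Conversely, an infinite branch of any rewriting tree cannot stay in one phase, since the first argument would shrink for ever. So it contains a complete $r$-phase, entered with both machine counters zero and left at $r_h$. This phase is a halting computation of $M$.

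If a set $E$ as in the statement existed, then $Q_M\in E$ would hold exactly when $M$ does not halt. The non-halting machines would be recursively enumerable, a contradiction. \qed

\subsection*{Proof of Lemma~\ref{lem:dec}: $UG$ is decidable}

There are finitely many cuts. The inner vertices of a segment are distinct, since a repetition would give a cycle avoiding the cut. Each cut thus has finitely many segments, and unification decides which of them have runs and computes their most general runs. If $w_e$ occurs in some condition $(\dagger)$, it must be a position of one of these finitely many atoms. Otherwise its choice is irrelevant. A finite search therefore decides $UG(P)$. \qed

\subsection*{Proof of Lemma~\ref{lem:flat}: Guards on a single cycle are uniform}

Form $C$ by choosing one call on each simple cycle. For each $e_0\in C$, the only segment with an end at $e_0$ is the path $e_0\ldots e_n$, with $e_n=e_0$, that goes once round its cycle. Assume that this segment has a run, as otherwise there is nothing to prove. The calls $e_0,\ldots,e_{n-1}$ belong to distinct clauses: if two had the same clause, the predecessor of one would have edges to both, contrary to flatness.

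We claim that for each $m\leq n$, the observation subtree for $H_{e_0}$ contains a node $T_m$ such that $\ci(T_m)=\emptyset$ and some branch of $T_m$ begins with the most general run along $e_0\ldots e_m$. We reach $T_m$ using only transitions at atoms of that run other than its last. For $m=0$, take the root.

Let $m<n$, and let $A$ be the last atom of the run in $T_m$. Since the segment has a run, $A$ unifies with a fresh copy of $H_{e_{m+1}}$. Applying their mgu $\sigma$ to the run and appending $\sigma(B_{e_{m+1}})$ gives the most general run along $e_0\ldots e_{m+1}$. There are two cases.
\begin{itemize}
\item $A$ is an instance of $H_{e_{m+1}}$. Take $\sigma$ to be the matcher. No transition has been made at or below $A$, so the part of $T_m$ below $A$ was built by matching, with fresh existential variables. Hence $T_m$ already contains the longer run, and we put $T_{m+1}=T_m$.
\item $A$ is not an instance of $H_{e_{m+1}}$. It is not an instance of another head either, since $\sigma(A)$ would then be a common instance of two heads. So $A$ is a leaf, and the transition with $\sigma$ gives a tree $T_{m+1}$ containing the longer run. The exploration reaches this tree, because $T_m$ is guarded by $GC3(P)$ and has empty invariant. The clauses above $A$ are those of $e_0,\ldots,e_m$, which are distinct. Thus the branch ending at $A$ has no loop, and $\ci(T_{m+1})=\emptyset$.
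\end{itemize}

This proves the claim. In $T_n$, the atoms $A_1$ and $A_{n+1}$ of the most general run both arise from the call $e_0$, so they form a loop. By $GC3(P)$, we have $A_1\triangleright A_{n+1}$ at some position $w$. Then $A_{n+1}|_w$ is a proper subterm of $A_1|_w$, and $(\dagger)$ holds with $w_{e_0}=w$. \qed

\end{document}
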